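# The Optimal Lipschitz-Like Constant of Decomposition Functions: Asymptotics and Consequences for Simultaneous Input and State Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest constant $\Lambda(n,m)$ such that every $L$-Lipschitz map from $\mathbb R^n$ to $\mathbb R^m$ has a decomposition function that enlarges Euclidean interval widths by a factor of at most $\Lambda(n,m)L$. We find its asymptotics as $m\to\infty$ in every dimension: it equals $1$ for $n=1$, and is asymptotic to $\sqrt{\ln m/(2\pi)}$ for $n=2$ and to $\lambda_n m^{1/2-1/n}$ for $n\ge3$. For large $n$, the sphere packing density determines $\lambda_n$ up to a vanishing error. We then derive a stability condition for the simultaneous input and state interval observer with full-rank feedthrough and tight decomposition functions. The condition depends on how many states the unknown input acts on. In the worst case over systems with given parameters, and as the number of sensors grows, it is asymptotically necessary when the input acts on one, two or all states, and is off by a factor of at most $2+o(1)$ otherwise.

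## I. Introduction

*Motivation.* The simultaneous input and state interval observer (SISIO) of Khajenejad and Yong [1] encloses both the state of a nonlinear system and an arbitrary attack signal. Its stability analysis rests on a Lipschitz-like property [1, Lemma 1]. For an $L_h$-Lipschitz map $h$, the decomposition function $h_d$ of [2] satisfies

$$\|h_d(\overline x,\underline x)-h_d(\underline x,\overline x)\|\le (L_h+2\|C_h\|)\,\|\overline x-\underline x\|, \tag{1}$$

where $C_h$ is built from entrywise Jacobian bounds. The excess $2\|C_h\|$ can be far larger than $L_h$. Some of it is due to the particular construction, and some is forced by the use of intervals. We ask how large the unavoidable part is, and what it implies for the observer.

*Literature review.* Decomposition functions bound the image of an interval [2], [3]. Tight ones, which return the exact bounding box, always exist for Lipschitz maps [4], [5]. The bound (1) was reused for rank-deficient feedthrough in [6]. Tractable constructions that improve on [2] appear in [7], where the error is measured in the $\infty$-norm against the exact bounding box. These works do not determine how wide that box can be in the Euclidean norm used in [1]. Later synthesis methods, e.g., [8], [9], work with Jacobian bounds. The growth of boxes under linear maps is the classical wrapping effect [10], whose consequences for recurrent networks were recently studied in [11]. For a linear map, wrapping costs a factor of at most $\sqrt{\min\{n,m\}}$. For a nonlinear map, bounding each output separately gives $\sqrt m$.

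The closest mathematical work lies outside control theory. With infinitely many outputs, finiteness of our constant is a question about boundedness of random fields under increment conditions, a subject that starts with Kolmogorov's criterion (see [12]). The scalar estimates behind our upper bounds are of Gagliardo–Nirenberg [13] and Brezis–Gallouët [14] type. The sharp constant in the scalar planar inequality is due to [15], and the truncated logarithms that we use go back to Moser [16]. Our problem differs in that $m$ functions must share a single pointwise Lipschitz bound. We are not aware of earlier asymptotics for it.

*Contributions.* First, we determine the order of the optimal constant for all $n$ and $m$, and its asymptotics as $m\to\infty$. Already for $n=2$, nonlinear wrapping is unbounded in $m$. Second, we show that $\Lambda(n,n)=\sqrt n$ exactly when a Hadamard matrix of order $n$ exists. Third, we give a stability condition for SISIO with tight decomposition functions that needs no Jacobian bounds. The cost of $l$ sensors in this condition is $\Lambda(r,l)$, where $r$ counts the states on which the unknown input acts. Thus the regime of many outputs matters even for systems with fewer sensors than states. Finally, we prove worst-case converses, in which an attack destabilizes SISIO for every choice of decomposition functions.

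## II. Preliminaries

*Notation.* The Euclidean and induced norms are written $\|\cdot\|$, and all Lipschitz constants are Euclidean. Inequalities and absolute values act entrywise, $A^\pm\triangleq\max\{\pm A,0\}$, and $\rho(A)$ is the spectral radius. We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the vector of ones. The volume of the unit ball of $\mathbb R^n$ is $V_n$, and the largest density of a packing of $\mathbb R^n$ by equal balls is $\theta_n$. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. The letter $C$ denotes absolute constants.

**Definition 1 (Width and Oscillation).** An interval $\mathcal I=[\underline x,\overline x]$ has side vector $\Delta=\overline x-\underline x\ge 0$ and width $\|\Delta\|$. The oscillation vector $\omega(h,\mathcal I)$ of a continuous map $h$ has entries $\omega_i(h,\mathcal I)=\max_{\mathcal I}h_i-\min_{\mathcal I}h_i$.

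**Definition 2 (Decomposition Function [2]).** A decomposition function of $h$ is a map $h_d(x,y)$ that is nondecreasing in $x$, nonincreasing in $y$, and satisfies $h_d(x,x)=h(x)$.

**Proposition 1 ([3], [4]).** For continuous $h$, every decomposition function satisfies $h_d(\underline x,\overline x)\le\min_{\mathcal I}h$ and $h_d(\overline x,\underline x)\ge\max_{\mathcal I}h$. There is a *tight* one, for which both are equalities on all intervals.

**Proposition 2 (Kirszbraun [17]).** An $L$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^m$ extends to an $L$-Lipschitz map on $\mathbb R^n$.

We apply Proposition 2 whenever we define a Lipschitz map only on a subset.

**Proposition 3 (Turán; see [18]).** A graph with $N$ vertices and at most $cN$ edges has an independent set of size at least $N/(1+2c)$.

## III. Problem Formulation

***System Assumptions.*** As in [1], the system is

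$$x_{k+1}=f(x_k)+Bu_k+Gd_k+w_k,\qquad y_k=g(x_k)+Du_k+Hd_k+v_k, \tag{2}$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$, $d_k\in\mathbb R^p$ and $p\le l\le n$. The input $u_k$ is known, as are intervals $[\underline w,\overline w]\ni w_k$, $[\underline v,\overline v]\ni v_k$ and $[\underline x_0,\overline x_0]\ni x_0$.

**Assumption 1.** $H$ has full column rank.

**Assumption 2.** $f$ is $L_f$-Lipschitz and $g$ is $L_g$-Lipschitz on $\mathbb R^n$, with $L_f,L_g\ge0$.

***Unknown Input (or Attack) Signal Assumptions.*** The sequence $d_k$ is arbitrary and may be unbounded. We let $r\ge1$ be the number of nonzero rows of $G$.

Given decomposition functions $f_d,g_d$ and the state interval $\mathcal I^x_k=[\underline x_k,\overline x_k]$, SISIO computes the smallest interval $[\underline d_k,\overline d_k]$ containing all $d$ with

$$g_d(\underline x_k,\overline x_k)+\underline v\le y_k-Du_k-Hd\le g_d(\overline x_k,\underline x_k)+\overline v. \tag{3}$$

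(The additional pseudoinverse enclosure in [1] contains this interval.) It then sets

$$\begin{aligned}\overline x_{k+1}&=f_d(\overline x_k,\underline x_k)+Bu_k+G^+\overline d_k-G^-\underline d_k+\overline w,\\ \underline x_{k+1}&=f_d(\underline x_k,\overline x_k)+Bu_k+G^+\underline d_k-G^-\overline d_k+\underline w.\end{aligned} \tag{4}$$

These intervals contain the true state and input [1, Theorem 1]. We write $\Delta^x_k,\Delta^d_k,\Delta w,\Delta v$ for the side vectors of the state, input and noise intervals. The observer is *stable* if $\|\Delta_k^x\|$ and $\|\Delta_k^d\|$ are bounded along every trajectory.

Let $J\triangleq H^\dagger$ and $K\triangleq|G||J|$. Condition (i) of [1, Theorem 2] guarantees stability if $\mathcal L\triangleq L_{f_d}+\|K\|L_{g_d}<1$, where $L_{f_d},L_{g_d}$ are the constants in (1). This is our benchmark. The other two conditions of that theorem cannot hold as printed, since each asks a matrix with a positive definite diagonal block to be negative semidefinite.

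**Problem 1.** Find the smallest $\Lambda(n,m)$ such that every $L$-Lipschitz $h:\mathbb R^n\to\mathbb R^m$ has a decomposition function satisfying (1) with the constant $\Lambda(n,m)L$. Then determine which values of $(n,l,r,L_f,L_g,\|K\|)$ guarantee that SISIO is stable for suitable decomposition functions.

## IV. Optimal Constants and Stability of SISIO

All proofs are given in the appendix.

### A. The Optimal Lipschitz-Like Constant

By Proposition 1 and scaling,

$$\Lambda(n,m)=\sup\{\|\omega(h,\mathcal I)\| : h \text{ is 1-Lipschitz and } \mathcal I \text{ has width at most } 1\}.$$

Our first step reduces the problem to maps with a small range. Let $\vartheta\triangleq\sum_{j\in\mathbb Z}e^{-\pi j^2}=1.0864\ldots$

**Lemma 1 (Reduction to a Small Range).** Let $h:\mathbb R^n\to\mathbb R^m$ be 1-Lipschitz, let $\mathcal I$ have width at most $1$, and let $0<\tau\le\pi^{-1/2}$. There is a 1-Lipschitz $\zeta:\mathcal I\to\mathbb R^m$ with $\|\zeta(x)\|\le\tau$ for all $x\in\mathcal I$ and

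$$\|\omega(h,\mathcal I)\|\le\|\omega(\zeta,\mathcal I)\|+R_n(\tau),\qquad R_n(\tau)^2\triangleq\frac{4\vartheta^n}{\pi}\Big(\frac1\pi+\int_{\pi\tau^2}^1s^{-n/2}\,ds\Big).$$

In particular, $\Lambda(n,m)\le2\tau\sqrt m+R_n(\tau)$.

**Theorem 1 (Optimal Lipschitz-Like Constant).**

(i) $\Lambda(1,m)=1$ for all $m$.

(ii) $\Lambda(2,m)\le2\sqrt{1+\ln m}$ for all $m$, and as $m\to\infty$,
$$\Lambda(2,m)^2=\frac{\ln m}{2\pi}+O(\ln\ln m).$$

(iii) For all $n\ge3$ and all $m$,
$$\tfrac16\, m^{1/2-1/n}\le\Lambda(n,m)\le3\,m^{1/2-1/n}.$$
The limit $\lambda_n\triangleq\lim_{m\to\infty}\Lambda(n,m)/m^{1/2-1/n}$ exists, and as $n\to\infty$,
$$\lambda_n=\frac{2}{\sqrt{\pi e}}\,\theta_n^{1/n}+O\Big(\frac{\ln n}{n}\Big).$$

(iv) For all $n$ and $m$, we have $m\big(1-2\sqrt{(\ln m)/n}\big)\le\Lambda(n,m)^2\le m$. Moreover, $\Lambda(n,n)=\sqrt n$ if and only if a Hadamard matrix of order $n$ exists.

By (iii), finding $\lambda_n$ up to $o(1)$ is equivalent to finding the exponential rate of the sphere packing density. For instance, the classical bounds $1/2\le\theta_n^{1/n}\le2^{-0.599+o(1)}$ [19] give $0.34<\lambda_n<0.46$ for large $n$.

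The constant also limits input estimation by *any* interval observer. Suppose that $H=I$, there is no noise, and the initial interval has $r$ nonzero sides. Every $x_0\in\mathcal I_0^x$ is then compatible with every output sequence. The smallest correct interval for $d_0$ therefore has width $\|\omega(g,\mathcal I_0^x)\|$, whose worst-case ratio to $\|\Delta^x_0\|$ is exactly $\Lambda(r,l)L_g$.

### B. Observer Stability and Bounds on the Interval Widths

Let $\gamma\triangleq\|K\|L_g$, and define

$$M\triangleq\begin{bmatrix}\gamma\,\Lambda(r,l)&\gamma\sqrt l\\ L_f\,\Lambda(r,n)&L_f\sqrt n\end{bmatrix},\qquad \mathcal L^*\triangleq\sqrt n\,L_f+\Lambda(r,l)\,\|K\|L_g .$$

**Theorem 2 (Observer Stability).** Let Assumptions 1 and 2 hold and let $f_d,g_d$ be tight. Define $\delta_k\in\mathbb R^2$ by

$$\delta_0=\begin{bmatrix}0\\ \|\Delta_0^x\|\end{bmatrix},\qquad \delta_{k+1}=M\delta_k+\begin{bmatrix}\|K\Delta v\|\\ \|\Delta w\|\end{bmatrix}.$$

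Then, for every unknown input sequence,

$$\|\Delta_k^x\|\le\mathbf 1^\top\delta_k,\qquad \|\Delta^d_k\|\le\big\||J|\big\|\,L_g\begin{bmatrix}\Lambda(r,l)&\sqrt l\end{bmatrix}\delta_k+\big\||J|\Delta v\big\|.$$

If $\rho(M)<1$, these bounds converge and SISIO is stable. Moreover, $\rho(M)\le\mathcal L^*$, so $\mathcal L^*<1$ suffices.

By Theorem 1, the coefficient of $\|K\|L_g$ is $1$ for $r=1$, of order $\sqrt{\ln l}$ for $r=2$, and of order $l^{1/2-1/r}$ for $r\ge3$. Tight decomposition functions can be costly to evaluate. A bounded outward error in their evaluation does not affect stability, since it can be absorbed into $\Delta w$ and $\Delta v$.

### C. Worst-Case Necessity

An unbounded attack can move the state interval, at each step, to a place where $f$ and $g$ are worst for its current size. The next lemma makes this precise.

**Lemma 2 (Realization by an Attack).** Let $G\in\mathbb R^{n\times l}$ be nonnegative and nonzero. For $k\ge0$, let $\mathcal B_k=[-\Delta_k/2,\Delta_k/2]\subset\mathbb R^n$. Let $f_k:\mathcal B_k\to\mathbb R^n$ be $L_f$-Lipschitz and $g_k:\mathcal B_k\to\mathbb R^l$ be $L_g$-Lipschitz, with

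$$\Delta_{k+1}\le\omega(f_k,\mathcal B_k)+G\,\omega(g_k,\mathcal B_k). \tag{5}$$

Then there are a noise-free system (2) with this $G$ and $H=I$, satisfying Assumption 2, and an unknown input sequence such that SISIO started from $\mathcal B_0$ has $\Delta^x_k\ge\Delta_k$ for all $k$ and all choices of $f_d,g_d$.

Let $1\le r,l\le n$ and $\kappa>0$. We call $(n,l,r,L_f,L_g,\kappa)$ *unsafe* if some system with these parameters, $H=I$ and $\|K\|=\kappa$ admits an initial interval and an attack for which $\|\Delta^x_k\|\to\infty$ for every choice of $f_d,g_d$.

**Theorem 3 (Converse).** The parameters are unsafe if

(i) $\Lambda(r,l)\,\kappa L_g>1$.

For every $\varepsilon>0$ there is an $l_0$ such that, for all $n\ge l\ge l_0$, they are also unsafe if

(ii) $r\in\{1,2,n\}$ and $\rho(M)\ge1+\varepsilon$, or

(iii) $r$ is arbitrary and $\rho(M)\ge2+\varepsilon$.

For $L_f=0$, Theorems 2 and 3(i) show that the critical value of $\|K\|L_g$ is exactly $1/\Lambda(r,l)$, in all dimensions.

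Theorem 3 is a worst-case statement about the observer (3)–(4). For an individual system, a test that uses more information, such as $\mathcal L<1$, may succeed when $\rho(M)>1$. A different observer, for example one that decomposes $f-GJg$ as a single map, may also be stable for the systems constructed in the proof.

## V. Illustrative Example

Let $n=l=p=4096$, $H=I$ and $\Delta w\ne0$. Let $Q$ be the twelfth Kronecker power of $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, which is symmetric and orthogonal. Put $g(x)=Q\sigma(Qx)$, where $\sigma(t)=\sqrt{1+t^2}$ acts entrywise, and $f=0.005g$. Thus $L_g=1$ and $L_f=0.005$.

First let $G$ have two nonzero rows, with all their entries equal to $0.1/\sqrt{2n}$, so that $\|K\|=0.1$. Each Jacobian entry of $g$ ranges over $(-1,1)$. Hence $\|C_g\|\ge n$, $\|C_f\|\ge0.005n$ and $\mathcal L\ge0.105(2n+1)>860$. Bounding each output separately gives the factor $0.105\sqrt n=6.72$, which also fails to certify stability. In contrast, Theorem 1(ii) gives $\Lambda(2,4096)<6.11$, so $\mathcal L^*<0.94$. SISIO with tight decomposition functions is therefore stable under every attack.

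Now take $G=0.1I$, which leaves $f$, $g$ and $\|K\|$ unchanged. Through $d_{k-1}$, the attacker can translate $\mathcal I^x_k$ freely without changing its sides. Let it place the center at $tQs$, where $s=(1,1,1,-1)^{\otimes6}$. As $t\to\infty$, the Jacobian of $g$ on $\mathcal I_k^x$ tends uniformly to $Q\,\mathrm{diag}(s)\,Q$, whose entries are $\pm1/64$. Since $\Delta^x_{k+1}\ge0.105\,\omega(g,\mathcal I^x_k)$, the attacker can force $\mathbf 1^\top\Delta^x_{k+1}\ge6\cdot\mathbf 1^\top\Delta^x_k$ for all $k\ge1$. No test based only on $f$, $g$ and $\|K\|$ can distinguish these two systems.

## VI. Conclusion

We determined the order of the optimal Lipschitz-like constant of decomposition functions, and its asymptotics in the number of outputs. For SISIO with tight decomposition functions, this yields a stability condition governed by the number $r$ of states on which the unknown input acts. The condition is asymptotically sharp in the worst case for $r\in\{1,2,n\}$. Closing the factor of two for the remaining $r$, and finding the second-order term of $\Lambda(2,m)^2$, are left open.

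## Appendix: Proofs

### A. Proof of Lemma 1

Let $\mathcal I$ have side vector $\Delta$, and put $\tilde h(\xi)=h(\underline x+\mathrm{diag}(\Delta)\xi)$ for $\xi\in[0,1]^n$. Since $\|\partial_j\tilde h\|\le\Delta_j$ almost everywhere, the energies $E_i\triangleq\int\|\nabla\tilde h_i\|^2$ satisfy

$$\sum_iE_i=\int\sum_j\|\partial_j\tilde h\|^2\le1. \tag{6}$$

For $\nu\in\mathbb Z_{\ge0}^n$, let $\phi_\nu$ be the function $\prod_j\cos(\pi\nu_j\xi_j)$ normalized in $L^2([0,1]^n)$. The Neumann heat kernel of the cube is

$$P_t(\xi,\xi')=\sum_\nu e^{-\pi^2\|\nu\|^2t}\phi_\nu(\xi)\phi_\nu(\xi').$$

By the method of images, $P_t(\xi,\cdot)$ is the density of $F(\xi+\sqrt{2t}\,Z)$, where $Z$ is a standard Gaussian vector and $F$ replaces each coordinate by its distance to $2\mathbb Z$. Let $\hat h(\xi)=\mathbb E\,\tilde h(F(\xi+\tau Z))$. The map $F$ fixes the cube and is 1-Lipschitz in each coordinate, so

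$$\|\hat h(\xi)-\tilde h(\xi)\|\le\tau\,\mathbb E\|\mathrm{diag}(\Delta)Z\|\le\tau. \tag{7}$$

If $\tilde h_i=\sum c_\nu\phi_\nu$, then $E_i=\sum\pi^2\|\nu\|^2c_\nu^2$ and $\hat h_i=\sum e^{-\pi^2\|\nu\|^2\tau^2/2}c_\nu\phi_\nu$. The Cauchy–Schwarz inequality gives

$$|\hat h_i(\xi)-\hat h_i(\xi')|^2\le E_i\int_{\tau^2}^\infty\Gamma_t(\xi,\xi')\,dt, \tag{8}$$

where

$$\Gamma_t(\xi,\xi')\triangleq\sum_{\nu\ne0}e^{-\pi^2\|\nu\|^2t}\big(\phi_\nu(\xi)-\phi_\nu(\xi')\big)^2=P_t(\xi,\xi)+P_t(\xi',\xi')-2P_t(\xi,\xi').$$

Let $\Theta(s)=\sum_{j\in\mathbb Z}e^{-\pi j^2s}$. Since $\phi_\nu^2\le2^{\#\{j:\nu_j\ne0\}}$, we have $\Gamma_t\le4(\Theta(\pi t)^n-1)$. For $s\le1$, Poisson summation gives $\Theta(s)=s^{-1/2}\Theta(1/s)\le\vartheta s^{-1/2}$. For $s\ge1$, termwise comparison gives $\Theta(s)^n-1\le\vartheta^ne^{-\pi(s-1)}$. Hence the integral in (8) is at most $R_n(\tau)^2$.

Let $S_i\subset\mathbb R$ be the range of $\hat h_i$ and $|S_i|$ its length. By (6) and (8), $\sum_i|S_i|^2\le R_n(\tau)^2$. Let $\Pi_i$ be the nearest-point projection onto $S_i$, and put $\zeta_i=h_i-\Pi_i\circ h_i$.

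The scalar map $t\mapsto t-\Pi_i(t)$ is 1-Lipschitz, so $\zeta$ is 1-Lipschitz. If $x$ corresponds to $\xi$, then $|\zeta_i(x)|\le|\tilde h_i(\xi)-\hat h_i(\xi)|$, so $\|\zeta(x)\|\le\tau$ by (7). Finally, $\omega_i(h,\mathcal I)\le\omega_i(\zeta,\mathcal I)+|S_i|$ and $\omega_i(\zeta,\mathcal I)\le2\tau$. The triangle inequality gives both claims. ∎

### B. Proof of Theorem 1

**Part (i).** We have $\omega(h,\mathcal I)\le\int_{\mathcal I}|h'|$ entrywise, so $\|\omega(h,\mathcal I)\|\le\int_{\mathcal I}\|h'\|\le1$. The map $t\mapsto t\mathbf 1/\sqrt m$ attains this value.

**Part (ii), upper bounds.** Lemma 1 with $\pi\tau^2=1/m$, followed by the Cauchy–Schwarz inequality, gives

$$\Lambda(2,m)\le\frac2{\sqrt\pi}\Big(1+\vartheta\sqrt{\ln m+1/\pi}\Big)\le\frac2{\sqrt\pi}\sqrt{\frac{\pi}{\pi-1}+\vartheta^2}\,\sqrt{1+\ln m}\le2\sqrt{1+\ln m}.$$

For the sharp constant we keep away from the boundary. Let $0<\eta<1/4$. An interval of width at most $1-2\eta$ corresponds to $[\eta,1-\eta]^2$ inside a concentric interval of width at most $1$. Thus (6)–(8) give

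$$(1-2\eta)\Lambda(2,m)\le2\tau\sqrt m+\sup_{\xi,\xi'\in[\eta,1-\eta]^2}\Big(\int_{\tau^2}^\infty\Gamma_t(\xi,\xi')\,dt\Big)^{1/2}. \tag{9}$$

By the bounds above, the range $t\ge1$ contributes at most $C$ to the integral. For $t\le1$, the method of images gives

$$P_t(\xi,\xi)=\frac1{4\pi t}\prod_{i=1}^2\sum_{j\in\mathbb Z}\big(e^{-j^2/t}+e^{-(\xi_i+j)^2/t}\big)\le\frac{1+Ce^{-\eta^2/t}}{4\pi t}.$$

Indeed, apart from one term equal to $1$, every term in each sum is $e^{-s^2/t}$ with $|s|\ge\eta$, and so is at most $e^{-\eta^2/t}e^{\eta^2-s^2}$.

Since $P_t\ge0$ and $\int_0^1e^{-\eta^2/t}\,dt/t\le1+2\ln(1/\eta)$, the integral in (9) is at most $\frac1{2\pi}\ln\tau^{-2}+C\ln(1/\eta)$. Taking $\tau^2=1/(m\ln m)$ and $\eta=1/\ln m$, and squaring (9), yields $\Lambda(2,m)^2\le\frac{\ln m}{2\pi}+O(\ln\ln m)$.

**Part (ii), lower bound.** For large $m$, let $N=\lceil\sqrt{m/2}\rceil$ and $R=N/2$. Choose distinct points $z_1^+,\dots,z_m^+$ in $\{1,\dots,N\}\times\{1,\dots,2N\}$, and put $z_i^-=z_i^++(N,0)$. Define

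$$\psi(z)=\max\Big\{0,\ \ln\frac R{\max\{1,\|z\|\}}\Big\},\qquad h_i(x)=\psi(x-z_i^+)-\psi(x-z_i^-). \tag{10}$$

The two terms of $h_i$ have supports with disjoint interiors. Hence each $h_i$ is 1-Lipschitz and has oscillation $2\ln R$ on $[0,2N]^2$.

Fix a unit vector $q$ and let $\chi(z)=(q^\top z)^2/\|z\|^4$. The $2m$ centers are distinct lattice points, so for almost every $x$,

$$\sum_i\big(q^\top\nabla h_i(x)\big)^2\le\sum_{z\in x+\mathbb Z^2,\ 1<\|z\|<R}\chi(z).$$

For each such $z$, the points of the unit square centered at $z$ have norm at least $\|z\|/4$. Since $\|\nabla\chi(z')\|\le C\|z'\|^{-3}$, the integral of $\chi$ over that square differs from $\chi(z)$ by at most $C\|z\|^{-3}$. These errors sum to at most $C$. The squares do not overlap and lie in the annulus $1/4\le\|z'\|\le R+1$, on which $\chi$ has integral $\pi\ln(4R+4)$.

Hence $h$ is $\sqrt{\pi\ln R+C}$-Lipschitz. Since $8N^2=4m+O(\sqrt m)$,

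$$\Lambda(2,m)^2\ge\frac{4m\ln^2R}{8N^2(\pi\ln R+C)}\ge\frac{\ln m}{2\pi}-O(1).$$

**Part (iii), uniform bounds.** Let $c_0=\vartheta/\sqrt\pi<0.614$. For $n\ge3$, the bracket in the definition of $R_n(\tau)^2$ is at most $2(\pi\tau^2)^{1-n/2}$. So, whenever $\tau=cm^{-1/n}\le\pi^{-1/2}$,

$$R_n(\tau)\le\epsilon_n(c)\,m^{1/2-1/n},\qquad\epsilon_n(c)\triangleq\sqrt8\,c\,(c_0/c)^{n/2}. \tag{11}$$

If $m^{1/n}\ge\vartheta$, take $c=c_0$. Lemma 1 then gives the upper bound, because $(2+\sqrt8)c_0<3$. Otherwise, $\Lambda(n,m)\le\sqrt m<\vartheta m^{1/2-1/n}$.

For the lower bound, a cube of width $1$ has volume $n^{-n/2}$, and $V_n\le(2\pi e/n)^{n/2}$. The balls of radius $s$ around a maximal $s$-separated subset cover the cube, so this subset has at least $(s\sqrt{2\pi e})^{-n}$ points. For $s=m^{-1/n}/6$, this is at least $2m$. Sending $2m$ of the points to the vectors $\pm se_i/2$ defines a 1-Lipschitz map whose oscillations are all at least $s$.

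**Part (iii), existence of the limit.** Fix $n\ge3$ and $c>0$, and let $\overline\lambda$ be the upper limit of $\Lambda(n,m)/m^{1/2-1/n}$. Put $\tau=cm^{-1/n}$. By Lemma 1 and (11), along a sequence $m\to\infty$ there are 1-Lipschitz maps $\zeta$ on intervals $\mathcal I$ of width at most $1$, with $\|\zeta\|\le\tau$ and

$$\|\omega(\zeta,\mathcal I)\|\ge\big(\overline\lambda-\epsilon_n(c)-o(1)\big)m^{1/2-1/n}.$$

Fix one such $m$ and enlarge $\mathcal I$ by $\tau$ on every side. The result has width at most $W=1+2\tau\sqrt n$, and hence volume at most $(W/\sqrt n)^n$. As $N\to\infty$, a cube of width $(1+o(1))WN^{1/n}$ therefore contains $N$ non-overlapping translates of it.

On the $j$-th translate of $\mathcal I$, place a copy of $\zeta$ in the $j$-th block of $\mathbb R^{Nm}$, with zeros in the other blocks. Points in different translates are at least $2\tau$ apart, and their images are at most $\sqrt2\tau$ apart. The combined map is thus 1-Lipschitz, and

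$$\Lambda(n,Nm)\ge(1-o(1))\,N^{1/2-1/n}\,\|\omega(\zeta,\mathcal I)\|/W.$$

Since $\Lambda(n,\cdot)$ is nondecreasing, the lower limit of $\Lambda(n,m')/m'^{\,1/2-1/n}$ is at least $\|\omega(\zeta,\mathcal I)\|\,m^{1/n-1/2}/W$. Letting $m\to\infty$ shows that it is at least $\overline\lambda-\epsilon_n(c)$. Finally, $\epsilon_n(c)\to0$ as $c\to\infty$, because $n\ge3$.

**Part (iii), value of the limit.** Let $s_n=2(\theta_n/V_n)^{1/n}/\sqrt n$. We use two facts for fixed $n$ and $N\to\infty$.

(a) A cube of width $1$ contains $N$ points at mutual distances at least $(1-o(1))s_nN^{-1/n}$. This follows by rescaling a large cube in a nearly densest packing.

(b) If $N$ points of an interval of width at most $1$ are $s$-separated, then $s\le(1+o(1))s_nN^{-1/n}$. Indeed, the balls of radius $s/2$ around them lie in an interval with sides $\Delta_j+s$, whose translates tile space. Hence $NV_n(s/2)^n\le\theta_n(n^{-1/2}+s)^n$.

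For the lower bound, take $2m$ points as in (a), with separation $s=(1-o(1))s_n(2m)^{-1/n}$. Sort them by first coordinate and pair the $i$-th with the $(m+i)$-th. A slab of thickness $\sqrt2s$ holds only $O(s^{1-n})=o(m)$ of the points, so paired points are at least $\sqrt2s$ apart for large $m$. Sending the $i$-th pair to $\pm se_i/\sqrt2$ is then 1-Lipschitz, and all oscillations are at least $\sqrt2s$. Thus

$$\lambda_n\ge\sqrt2\,s_n2^{-1/n}. \tag{12}$$

For the upper bound, take any $h$ and $\mathcal I$ as in Lemma 1, and let $\zeta$ be the resulting map for $\tau=m^{-1/n}$. Let $a_i=\max|\zeta_i|\le\tau$ be attained at $z_i$. Fix $\alpha\in(0,1)$, select $\lceil\alpha^2m\rceil$ indices with the largest $a_i$, and let $a$ be the smallest selected value. At most $\alpha^2m$ of the $a_i$ exceed $a$, so

$$\|\omega(\zeta,\mathcal I)\|\le2\Big(\sum_i a_i^2\Big)^{1/2}\le2\sqrt m\,(\alpha\tau+a).$$

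Join two selected indices $i\ne j$ if $|\zeta_j(z_i)|>\alpha\tau$ or $|\zeta_i(z_j)|>\alpha\tau$. Since $\|\zeta(z_i)\|\le\tau$, each point $z_i$ creates at most $\alpha^{-2}$ edges. By Proposition 3, there is an independent set of size at least $\alpha^4m/3$. For $i\ne j$ in this set, coordinates $i$ and $j$ alone give

$$\|z_i-z_j\|\ge\|\zeta(z_i)-\zeta(z_j)\|\ge\sqrt2\,(a-\alpha\tau).$$

By (b), $a\le\alpha\tau+(1+o(1))s_n(3/\alpha^4)^{1/n}\tau/\sqrt2$. Together with (11), this yields

$$\lambda_n\le\sqrt2\,s_n(3/\alpha^4)^{1/n}+4\alpha+\sqrt8\,c_0^{n/2}. \tag{13}$$

Take $\alpha=1/n$. Stirling's formula gives $V_n^{1/n}=\sqrt{2\pi e/n}\,\big(1+O((\ln n)/n)\big)$, so (12) and (13) prove the claim.

**Part (iv).** Each oscillation is at most $1$, so $\Lambda(n,m)^2\le m$.

Suppose that $q_1,\dots,q_m\in\{\pm n^{-1/2}\}^n$ satisfy $|q_i^\top q_j|\le\mu<1$ for $i\ne j$. Then $\|q_i\pm q_j\|^2\ge2(1-\mu)$, so

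$$\pm q_i/2\ \longmapsto\ \pm\sqrt{1-\mu}\;e_i/2 \tag{14}$$

is 1-Lipschitz. All oscillations of its extension on the centered cube of width $1$ are at least $\sqrt{1-\mu}$.

Let $\mu=2\sqrt{(\ln m)/n}$, which we may assume is less than $1$. For independent random signs, Hoeffding's inequality gives $\Pr(|q_i^\top q_j|>\mu)\le2e^{-n\mu^2/2}=2/m^2$. A union bound over the pairs shows that suitable $q_i$ exist, which proves the lower bound. If a Hadamard matrix of order $n$ exists, its normalized rows allow $\mu=0$ and $m=n$, so $\Lambda(n,n)=\sqrt n$.

Conversely, suppose $\Lambda(n,n)=\sqrt n$. After normalizing $\underline x=0$ and $h(0)=0$, the Arzelà–Ascoli theorem shows that the supremum is attained by some $h$ and $\mathcal I$. Every oscillation then equals $1$. So each $h_i$ attains its extremes at opposite vertices $c\pm q_i/2$, where $c$ is the center of $\mathcal I$, $|q_i|=\Delta$ and $\|\Delta\|=1$.

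Along this diagonal $h_i$ has slope $1$, which forces the other coordinates to be constant. Thus $h(c+tq_i)=h(c)+te_i$ for $|t|\le1/2$. The Lipschitz bound now gives $\|q_i\pm q_j\|\ge\sqrt2$ for $i\neq j$, so the matrix with rows $q_i^\top$ is orthogonal. Its $j$-th column has entries $\pm\Delta_j$, so $\Delta_j=n^{-1/2}$. Multiplying the matrix by $\sqrt n$ gives a Hadamard matrix. ∎

### C. Proof of Theorem 2

Let $S$ index the nonzero rows of $G$. Suppose an interval $\mathcal I$ has side vector at most $\alpha+\beta$, where $\alpha,\beta\ge0$ and $\alpha$ is supported on $S$. Let $\mathcal I'$ be the concentric interval with side vector $\alpha$, which has dimension at most $r$. Every point of $\mathcal I$ is within $\|\beta\|/2$ of $\mathcal I'$. For an $L$-Lipschitz $h:\mathbb R^n\to\mathbb R^m$, it follows that $\omega_i(h,\mathcal I)\le\omega_i(h,\mathcal I')+L\|\beta\|$. Hence

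$$\|\omega(h,\mathcal I)\|\le L\big(\Lambda(r,m)\|\alpha\|+\sqrt m\,\|\beta\|\big). \tag{15}$$

Since $JH=I$ and $f_d,g_d$ are tight, (3) and (4) give

$$\Delta_k^d\le|J|\big(\omega(g,\mathcal I_k^x)+\Delta v\big),\qquad\Delta^x_{k+1}=\omega(f,\mathcal I^x_k)+|G|\Delta^d_k+\Delta w.$$

Therefore $\Delta^x_k\le\alpha_k+\beta_k$, where $\alpha_0=0$, $\beta_0=\Delta_0^x$ and

$$\alpha_{k+1}=K\big(\omega(g,\mathcal I^x_k)+\Delta v\big),\qquad\beta_{k+1}=\omega(f,\mathcal I^x_k)+\Delta w.$$

Each $\alpha_k$ is supported on $S$. By (15) and induction, $[\,\|\alpha_k\|\ \ \|\beta_k\|\,]^\top\le\delta_k$. This gives the state bound, and one more use of (15) gives the input bound. If $\rho(M)<1$, then $\delta_k$ converges.

Since $l\le n$, keeping the $l$ outputs of largest oscillation shows that $\Lambda(r,l)^2/l\ge\Lambda(r,n)^2/n$. Hence $\det M\ge0$. The eigenvalues of a nonnegative $2\times2$ matrix are real, so both eigenvalues of $M$ are nonnegative. Thus $\rho(M)\le\operatorname{tr}M=\mathcal L^*$. ∎

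### D. Proof of Lemma 2

Subtract constants so that the range of each coordinate of $f_k$ and $g_k$ is centered at $0$. Then $\|f_k\|\le\sqrt nL_f\|\Delta_k\|$ and $\|g_k\|\le\sqrt nL_g\|\Delta_k\|$ on $\mathcal B_k$.

Since $G\mathbf 1\ne0$, we can choose $0=t_0<t_1<\cdots$ and $c_k=t_kG\mathbf 1$ so that, for $j\ne k$, the distance between $c_j+\mathcal B_j$ and $c_k+\mathcal B_k$ exceeds $\sqrt n(\|\Delta_j\|+\|\Delta_k\|)$. Define $f(x)=f_k(x-c_k)$ and $g(x)=g_k(x-c_k)$ on $c_k+\mathcal B_k$. These maps are $L_f$- and $L_g$-Lipschitz on the union of the intervals, and Proposition 2 extends them to $\mathbb R^n$.

Take $B=0$, $D=0$, $H=I$, zero noise bounds, $x_0=0$ and the attack $d_k=t_{k+1}\mathbf 1-g(x_k)$. Then $y_k=t_{k+1}\mathbf 1$, so $Gy_k=c_{k+1}$.

Suppose that $\mathcal I^x_k\supseteq c_k+\mathcal B_k$, as holds for $k=0$. By (3), (4), Proposition 1 and (5),

$$\begin{aligned}\overline x_{k+1}&=f_d(\overline x_k,\underline x_k)+G\big(y_k-g_d(\underline x_k,\overline x_k)\big)\\&\ge c_{k+1}+\tfrac12\big(\omega(f_k,\mathcal B_k)+G\omega(g_k,\mathcal B_k)\big)\ge c_{k+1}+\tfrac12\Delta_{k+1}.\end{aligned}$$

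Likewise, $\underline x_{k+1}\le c_{k+1}-\frac12\Delta_{k+1}$. The claim follows by induction. ∎

### E. Proof of Theorem 3

In each case we verify (5) with $\|\Delta_k\|\to\infty$, for some $G\ge0$ with $r$ nonzero rows and $\|G\|=\kappa$. Since $K=G$ when $H=I$, Lemma 2 then applies. Rescaling a map as $x\mapsto a\,h(x/a)$ preserves its Lipschitz constant, and multiplies both intervals and oscillations by $a$.

**Case (i).** Choose a 1-Lipschitz $h:\mathbb R^r\to\mathbb R^l$ and a centered interval of width $1$ whose oscillation vector $\omega$ satisfies $\gamma\|\omega\|>1$. After a slight enlargement and rescaling, we may assume that its side vector $\Delta$ is positive. Put

$$\Delta_0=(\Delta,0)\in\mathbb R^n,\qquad G=\kappa\,\Delta_0\,\omega^\top/\|\omega\|,\qquad\Delta_k=(\gamma\|\omega\|)^k\Delta_0.$$

Let $f_k=0$, and let $g_k$ be the rescaled copy of $L_gh$ on $\mathcal B_k$. Then $\omega(g_k,\mathcal B_k)=L_g\|\Delta_k\|\,\omega$, and (5) holds with equality.

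In the remaining cases, the first $r$ rows of $G$ have all entries equal to $\kappa/\sqrt{rl}$, and the other rows vanish. The symbol $o(1)$ refers to $l\to\infty$, uniformly in $n\ge l$ and in all other parameters.

**Case (ii), $r\in\{1,2\}$.** Let $\mathcal B(a,b)$ be the centered interval whose first $r$ sides equal $a/\sqrt r$ and whose other sides equal $b/\sqrt{n-r}$. We claim that, for $m\in\{l,n\}$, there is a 1-Lipschitz $h:\mathbb R^n\to\mathbb R^m$ with

$$\omega_i\big(h,\mathcal B(a,b)\big)\ge(1-o(1))\Big(\frac{\Lambda(r,m)}{\sqrt m}\,a+b\Big)\quad\text{for all }i. \tag{16}$$

First, there is a 1-Lipschitz $h^0:\mathbb R^r\to\mathbb R^m$ with two properties. Each coordinate has oscillation at least $(1-o(1))\,a\Lambda(r,m)/\sqrt m$ on the centered cube of width $a$, and each coordinate is $\eta$-Lipschitz with $\eta=o(1)$. For $r=1$, take $h^0(t)=t\mathbf 1/\sqrt m$. For $r=2$, divide (10) by $\sqrt{\pi\ln R+C}$, then translate and rescale. Its oscillations are all equal, and they have the required size by the proof of Theorem 1(ii).

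Second, let $h^1$ be the map (14) in dimension $n-r$, rescaled by $b$ and defined only on the points $\pm bq_i/2$. Here $\mu=2\sqrt{(\ln m)/(n-r)}=o(1)$. A difference of two values of $h^1$ has at most two nonzero entries, so

$$\big|\big(h^0(x)-h^0(x')\big)^\top\big(h^1(z)-h^1(z')\big)\big|\le\sqrt2\,\eta\,\|x-x'\|\,\|z-z'\|.$$

Hence $(x,z)\mapsto h^0(x)+h^1(z)$ is $(1+\sqrt2\eta)^{1/2}$-Lipschitz. The oscillations of the two terms add, since they depend on separate variables. Normalizing and extending this map proves (16).

Now let $\mathcal B_k=\mathcal B(a_k,b_k)$. Let $f_k$ be $L_f$ times the map in (16) for $m=n$, and let $g_k$ be $L_g$ times the map for $m=l$. The first $r$ entries of $G\omega(g_k,\mathcal B_k)$ are at least

$$(1-o(1))\,\gamma\big(\Lambda(r,l)a_k+\sqrt l\,b_k\big)/\sqrt r,$$

and all entries of $\omega(f_k,\mathcal B_k)$ are at least

$$(1-o(1))\,L_f\big(\Lambda(r,n)a_k+\sqrt n\,b_k\big)/\sqrt{n-r}.$$

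So (5) holds with $[a_{k+1}\ \ b_{k+1}]^\top=c\,M\,[a_k\ \ b_k]^\top$, for some $c=1-o(1)$ independent of $k$. Start from a nonnegative eigenvector of $M$ for the eigenvalue $\rho(M)$. The widths then grow by the factor $c\rho(M)\ge c(1+\varepsilon)$ at each step, which exceeds $1$ for large $l$.

**Case (ii), $r=n$.** Let $\mathcal B_k$ be the centered cube of width $a_k$, with $a_0=1$. Let $f_k$ and $g_k$ be $L_f$ and $L_g$ times rescaled extensions of (14), with $n$ and $l$ outputs respectively and $\mu=2\sqrt{(\ln n)/n}$. Then (5) holds with

$$a_{k+1}=\sqrt{1-\mu}\,\big(\sqrt n\,L_f+\sqrt l\,\gamma\big)a_k.$$

The bracket is at least $\mathcal L^*\ge\rho(M)\ge1+\varepsilon$, so $a_k\to\infty$ for large $l$.

**Case (iii).** Here $\mathcal L^*\ge\rho(M)\ge2+\varepsilon$. So either Case (i) applies or $\sqrt nL_f\ge1+\varepsilon$. In the latter event, use the preceding construction with $g_k=0$. Then (5) holds with $a_{k+1}=\sqrt{1-\mu}\,\sqrt n\,L_f\,a_k$, and again $a_k\to\infty$ for large $l$. ∎
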